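# Lower bounds for the disjunctive procedure on hypergraph matching and related polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguilera, Bianchi and Nasini showed that the disjunctive procedure of Balas, Ceria and Cornuéjols needs $s^2$ steps on each of the matching, perfect matching and covering polytopes of $K_{2s+1}$. We determine how far this result extends to complete $q$-uniform hypergraphs. For fixed $q$ and all sufficiently large $n=qs+r$, $1\le r<q$, we find the exact disjunctive rank of the inequality bounding the size of a matching, perfect matching or covering on $n$ nodes. As a fraction of the number of variables, it tends to $1-\frac{q!}{(q-j)!}\frac{(q-j)^{q-j}}{q^q}$, where $j$ equals $r$, $1$ and $q-r$, respectively. Thus the three problems agree only for graphs. The lower bounds come from the exact solution of a family of hypergraph Turán problems, and rest on a sharp anti-concentration inequality for sums of independent random points of a polytope. We also find the disjunctive index of the matching polytope for $n>q\ge3$ and of the covering polytope for $n\ge q+3$.

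*Keywords:* Matching; Covering; Disjunctive rank; Hypergraph Turán problems; Anti-concentration

## 1. Introduction

The disjunctive procedure of Balas, Ceria and Cornuéjols [4] tightens a polytope by imposing integrality on one variable at a time and taking convex hulls. The number of steps it needs to derive an inequality is the least number of variables that must be declared integer for the inequality to become valid.

Aguilera, Bianchi and Nasini [1] computed this number for the matching, perfect matching and covering problems on $K_{2s+1}$, and found it to be $s^2$. Their results have three notable features. About half of the variables suffice, the answer is the same for the three problems, and the rank of an odd set inequality does not depend on the size of the surrounding complete graph.

We show that none of these features extends to uniform hypergraphs in general, and we find the exact values that replace $s^2$. Consider the complete $q$-uniform hypergraph on a set $V$ of $n=qs+r$ nodes, $1\le r<q$. A matching has at most $s$ edges and a covering has at least $s+1$. As in [1], we call the corresponding bound the $V$-inequality. For $1\le j<q$ let

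$$m_j(n)=\max\Big\{\tbinom{n_0}{q-j}\,n_1\cdots n_j:\ n_0+\dots+n_j=n\Big\},$$

the maximum being over non-negative integers. Our results are collected in Table 1.

**Table 1.** Disjunctive ranks and indices for fixed $q\ge3$ and sufficiently large $n=qs+r$. The two middle columns give the limit of the rank divided by $\binom nq$.

| | Rank of the $V$-inequality | $q=3$, $r=1$ | $q=3$, $r=2$ | Index |
|---|---|---|---|---|
| Matching | $\binom nq-m_r(n)$ | $5/9$ | $7/9$ | $\binom{n-1}q$ |
| Perfect matching | $\binom nq-m_1(n)$ | $5/9$ | $5/9$ | $\binom nq-m_1(n)$ |
| Covering | $\binom nq-m_{q-r}(n)$ | $7/9$ | $5/9$ | $\binom nq-\lfloor (n-q+2)^2/4\rfloor$ |

For $q=2$ each of the three rank formulas gives $s^2$. When $q$ grows and $j$ is fixed, the limiting fraction of the variables that is needed tends to $1-\mathrm e^{-j}$.

Earlier work on these polytopes mostly concerns stronger operators. On graphs, Stephen and Tunçel [19] treated the $N_+$ operator of Lovász and Schrijver [15], and Mathieu and Sinclair [17] the Sherali–Adams hierarchy. Au, Lindzey and Tunçel [2] studied $N_+$ on packing and covering relaxations of complete hypergraphs. Lower bounds for $N_+$ carry over to the disjunctive procedure. For the $V$-inequality of the matching problem, however, they cannot exceed $s$, by a theorem of Goemans and Tunçel [13], whereas the ranks in Table 1 have order $n^q$. To our knowledge these ranks were not known for any $q\ge3$.

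For graphs, the variables left continuous must form a bipartite graph. For $q\ge3$ they must avoid a more complicated family of configurations, and we are led to a hypergraph Turán problem. When $j=q-1$ the extremal hypergraphs are $q$-partite, as in Bollobás' theorem on cancellative triple systems [6], and the density is $q!/q^q$, as in the theorem of Chao and Yu on tents [8]. For smaller $j$ they are not $q$-partite. We follow the usual stability method (see [14]). The main new tools are a representation of the nodes by points of a polytope (Lemma 9) and a sharp bound for sums of such points (Theorem 7).

Section 2 fixes the notation, and Section 3 states the main theorem and reduces it to the Turán problem. Section 4 contains the probabilistic inequalities, which we use in Section 5 to solve that problem. Section 6 deals with the indices, and Section 7 with inequalities on proper subsets of $V$.

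## 2. The three polytopes and the disjunctive operator

Throughout, $q\ge2$ is fixed, $V$ is a set of $n$ nodes and $E$ is the set of its $q$-subsets. A *hypergraph* on $V$ is a subset $H$ of $E$. The *link* of $v$ in $H$ consists of the $(q-1)$-sets $R$ with $R\cup\{v\}\in H$, and its size is the *degree* of $v$.

We write $x(F)=\sum_{e\in F}x_e$, and $\Sigma u$ for the sum of all the coordinates of a vector $u$. For $y\in\mathbb R^H$, the vector $Ay\in\mathbb R^V$ is given by $(Ay)_v=\sum_{e\ni v}y_e$. The characteristic vector of $W$ is $\chi^W$, the unit vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector.

The initial relaxations of the matching, perfect matching and covering problems are the sets $\mathscr K_\le$, $\mathscr K_=$ and $\mathscr K_\ge$ of those $x\in[0,1]^E$ with $Ax\le\mathbf 1$, $Ax=\mathbf 1$ and $Ax\ge\mathbf 1$, respectively. We let $\mathscr K$ stand for any of them, and $\mathscr K^0$ for its set of 0–1 points.

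Let $U\subset V$ have $qk+r$ nodes, $1\le r<q$. Denote by $E(U)$ the edges contained in $U$ and by $\delta(U)$ those meeting both $U$ and $V\setminus U$. The *$U$-inequality* is

$$x(E(U))\le k$$

for the matching and perfect matching problems, and

$$x(E(U)\cup\delta(U))\ge k+1$$

for the covering problem. It is valid for $\mathscr K^0$.

By [4], applying the disjunctive procedure to the variables in $F\subset E$ produces

$$P_F(\mathscr K)=\operatorname{conv}\{x\in\mathscr K:\ x_e\in\{0,1\}\text{ for all }e\in F\}.$$

The *disjunctive rank* of an inequality is the least $|F|$ for which it is valid for $P_F(\mathscr K)$. The *disjunctive index* of $\mathscr K$ is the least $|F|$ for which $P_F(\mathscr K)=\operatorname{conv}(\mathscr K^0)$.

## 3. The disjunctive rank as an extremal problem

Fix $1\le r<q$ and one of the three problems. Set

$$j=r\ \text{ (matching)},\qquad j=1\ \text{ (perfect matching)},\qquad j=q-r\ \text{ (covering)},$$

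and let $b=(b_0,\dots,b_j)=(q-j,1,\dots,1)$. We do not assume that $n\equiv r\pmod q$ unless we say so.

Given a partition $V=V_0\cup\dots\cup V_j$, the *type* of a set $R$ is $\tau(R)=(|R\cap V_0|,\dots,|R\cap V_j|)$. Sets of type $b$ are called *standard*, and they form the hypergraph $T(V_0,\dots,V_j)$. The largest such hypergraph has $m_j(n)$ edges. By the arithmetic–geometric mean inequality, $m_j(n)/\binom nq$ tends to

$$M(q,j)=\frac{q!}{(q-j)!}\,\frac{(q-j)^{q-j}}{q^q}.$$

Our main result is the following.

**Theorem 1.** *For every $q\ge2$ there is $n_0$ such that, if $n=qs+r\ge n_0$ and $1\le r<q$, the disjunctive rank of the $V$-inequality is $\binom nq-m_j(n)$. The sets $F$ attaining this rank are exactly the complements of the hypergraphs $T(V_0,\dots,V_j)$ with $m_j(n)$ edges.*

A *weighted obstruction* in a hypergraph $H$ is a pair of non-negative vectors $w\in\mathbb Z^V$, $y\in\mathbb R^H$ such that $w(V)=qk+r$ for an integer $k$, and

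$$\begin{aligned}
&Ay\le w,\quad y(H)>k &&\text{(matching)},\\
&Ay=w &&\text{(perfect matching)},\\
&Ay\ge w,\quad y(H)<k+1 &&\text{(covering)}.
\end{aligned}\tag{1}$$

It is an *obstruction* if $w=\chi^W$ for some $W\subset V$. We say that $H$ is *free* if it has no obstruction, and *strongly free* if it has no weighted obstruction. Both properties are preserved when edges or nodes are deleted.

**Lemma 2.** *Let $n=qs+r$ and $F\subset E$. The $V$-inequality is valid for $P_F(\mathscr K)$ if and only if $H=E\setminus F$ is free.*

**Proof.** Let $(\chi^W,y)$ be an obstruction, with $|W|=qk+r$. Split $V\setminus W$ into a set $\mathscr M$ of $s-k$ disjoint edges, extend $y$ by zeros, and let $x=\min(\mathbf 1,y+\chi^{\mathscr M})$ coordinatewise. In the first two problems $y$ is supported on $E(W)$, so the minimum has no effect. In all cases $x$ lies in $\mathscr K$, is integral on $F$, and violates the $V$-inequality.

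Conversely, let $x\in\mathscr K$ be integral on $F$ and violate the $V$-inequality. The number $p$ of edges of $F$ with value 1 is at most $s$. These edges leave at least $q(s-p)+r$ nodes uncovered, and exactly that many in the first two problems. If $W$ is a set of $q(s-p)+r$ uncovered nodes, then $\chi^W$ and the restriction of $x$ to $H$ form an obstruction. □

**Lemma 3.** *Every $T=T(V_0,\dots,V_j)$ is free.*

**Proof.** Suppose that $(\chi^W,y)$ is an obstruction with $|W|=qk+r$. The entries of $Ay$ on $V_i$ add up to $b_i\,y(T)$.

In the matching problem this gives $|W\cap V_i|\ge b_ik+1$ for every $i$, so $|W|\ge qk+r+1$. In the covering problem it gives $|W\cap V_i|\le b_i(k+1)-1$, so $|W|\le qk+r-1$. In the perfect matching problem it gives $|W|=q\,y(T)=q\,|W\cap V_1|$. Each conclusion is a contradiction. □

Theorem 1 therefore follows from the next statement, which we prove in Section 5.

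**Theorem 4.** *For fixed $q$ and sufficiently large $n$, a free hypergraph on $n$ nodes has at most $m_j(n)$ edges. Equality holds only for hypergraphs of the form $T(V_0,\dots,V_j)$.*

The perfect matching case also tells us when the procedure first makes progress on the other two problems.

**Corollary 5.** *Let $q$ be fixed, and let $n$ be sufficiently large and not divisible by $q$. If $|F|<\binom nq-m_1(n)$, then the maximum of $x(E)$ over $P_F(\mathscr K_\le)$ and its minimum over $P_F(\mathscr K_\ge)$ both equal the initial value $n/q$.*

**Proof.** By Theorem 1, $P_F(\mathscr K_=)$ is not empty. It is contained in both sets, and its points satisfy $x(E)=n/q$. □

## 4. Sums of independent points

For a finitely supported probability distribution $\mu$ on a real vector space, let

$$\Phi_q(\mu,t)=\Pr(X_1+\dots+X_q=t),$$

where the $X_i$ are independent with law $\mu$. In this section $0\le j<q$ is arbitrary, and $q=1$ is allowed. We call $\mu$ *extremal* for $(q,j,t)$ if its support consists of affinely independent points $p_0,\dots,p_j$ with $\mu(p_i)=b_i/q$ and $t=\sum_i b_ip_i$. In that case $\Phi_q(\mu,t)=M(q,j)$.

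We need some elementary facts. For $i\ge2$ let $c_i=(1-1/i)^{i-1}$, so that

$$M(q,j)=\prod_{i=q-j+1}^{q}c_i.\tag{2}$$

Since $\log c_i=-1+\sum_{l\ge1}\frac1{l(l+1)i^l}$, the sequence $c_i$ decreases strictly to $1/\mathrm e$. This expansion and the inequality

$$\log(1+1/\beta)\ge\frac2{2\beta+1}\qquad(\beta>0)\tag{3}$$

give

$$-1+\frac1{2i}\le\log c_i\le-1+\frac1{2i-1}.\tag{4}$$

Finally, for a positive integer $a$, the sequence $a^k/k!$ is largest exactly at $k=a-1$ and $k=a$. So, for a vector $a$ of positive integers and non-negative integer vectors $\tau$:

> (∗) Subject to $\Sigma\tau=\Sigma a$, the product $\prod_i a_i^{\tau_i}/\tau_i!$ is largest only at $\tau=a$. Subject to $\Sigma\tau=\Sigma a-1$, it is largest exactly at the vectors $a-\mathbf e_i$.

### 4.1. Zero sums

The first inequality uses a chain argument in the manner of Lubell [16]. Fox, Kwan and Sauermann [10] proved a related asymptotic bound of $1/\mathrm e$ for weighted sums of Bernoulli variables.

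**Lemma 6.** *If $q\ge2$ and $\mu(0)=0$, then $\Phi_q(\mu,0)\le M(q,1)$. Equality holds only if $\mu$ is extremal for $(q,1,0)$.*

**Proof.** Apply a linear functional that is injective on the support of $\mu$ together with $0$. This cannot decrease the probability of a zero sum, and if the probability is unchanged, no new zero sums are created. We may therefore assume that $\mu$ is a distribution on $\mathbb R$, and that $\alpha=\Pr(X_1>0)$ lies in $(0,1)$.

Let $X_i^+$ and $X_i^-$, $1\le i\le q$, be independent, with the law $\mu$ conditioned to be positive and negative, respectively. The sums

$$S_k=X_1^++\dots+X_k^++X_{k+1}^-+\dots+X_q^-$$

increase strictly with $k$. Hence the numbers $a_k=\Pr(S_k=0)$ add up to at most 1, and $a_0=a_q=0$. Moreover,

$$\Phi_q(\mu,0)=\sum_{k=1}^{q-1}a_k\binom qk\alpha^k(1-\alpha)^{q-k}.$$

The coefficient of $a_k$ is at most $\beta_k=\binom qk k^k(q-k)^{q-k}/q^q$, with equality only for $\alpha=k/q$. We have $\beta_k=\beta_{q-k}$ and $\beta_{k+1}/\beta_k=c_{q-k}/c_{k+1}$ for $1\le k\le q-2$. Thus $\beta_k\le\beta_1=M(q,1)$, with equality only for $k\in\{1,q-1\}$. This proves the bound.

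If equality holds then, up to a change of sign, $\alpha=1/q$ and $a_1=1$. The latter forces $X_1^+$ and $X_1^-$ to be constant, so $\mu$ is extremal. □

### 4.2. Sums in the interior of a polytope

A *proper face* of a polytope $Q$ is a face other than $Q$, possibly empty.

**Theorem 7.** *Let $0\le j<q$, let $Q$ be a polytope, and let $t/q$ lie in its relative interior. Let $S\subset Q$ be a finite set such that every set of at most $j$ points of $S$ is contained in a proper face of $Q$. Then every distribution $\mu$ on $S$ satisfies*

$$\Phi_q(\mu,t)\le M(q,j).$$

*Equality holds only if $\mu$ is extremal for $(q,j,t)$.*

**Proof.** If $j=0$ the bound is 1, and equality forces $\mu$ to be a point mass. This covers $q=1$. We use induction on $q$ and assume $j\ge1$.

It suffices to consider a distribution $\mu$ that maximizes $\Phi=\Phi_q(\mu,t)$ among the distributions on $S$. We may assume that $\Phi>0$, and we replace $S$ by the support of $\mu$. As for hypergraph Lagrangians [12], the partial derivatives $q\,\Phi_{q-1}(\mu,t-p)$, $p\in S$, are equal at a maximum. Their average with respect to $\mu$ is $q\Phi$, so

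$$\Phi_{q-1}(\mu,t-p)=\Phi\quad\text{for all }p\in S.\tag{5}$$

In other words, each $X_i$ still has law $\mu$ when we condition on $X_1+\dots+X_q=t$. In particular $\mathbb EX_1=t/q$. Also, under this conditioning at least one $X_i$ lies outside any given proper face $Q'$, and hence

$$\mu(Q')\le1-1/q.\tag{6}$$

By (5), each point $t_p=(t-p)/(q-1)$, $p\in S$, is the average of $q-1$ points of $S$. We distinguish two cases.

*Case 1: some $t_p$ lies in the relative interior of a proper face $Q'$.*

Any $j-1$ or fewer points of $S\cap Q'$ lie, together with $p$, in a proper face $Q''$ of $Q$. This face does not contain $Q'$, since otherwise it would contain $t/q$, which is a convex combination of $p$ and $t_p$. So these points lie in the proper face $Q'\cap Q''$ of $Q'$. The inductive hypothesis thus applies to $Q'$ with parameters $(q-1,j-1,t-p)$.

Let $\mu'$ be $\mu$ conditioned on $Q'$. Any $q-1$ points of $Q$ with sum $t-p$ all belong to $Q'$. By (5), (6) and (2),

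$$\Phi=\mu(Q')^{q-1}\,\Phi_{q-1}(\mu',t-p)\le c_q\,M(q-1,j-1)=M(q,j).$$

Suppose that equality holds. Then $\mu(Q')=1-1/q$ and $\mu'$ is extremal for $(q-1,j-1,t-p)$. Given that the sum is $t$, the number of $X_i$ outside $Q'$ is at least 1 and has mean 1, so it is always 1. Hence (5) gives

$$\Phi_{q-1}(\mu',t-p')=\Phi_{q-1}(\mu',t-p)\quad\text{for all }p'\in S\setminus Q'.$$

The support of $\mu'$ is affinely independent, so the values of $\Phi_{q-1}(\mu',\cdot)$ are multinomial probabilities. By (∗), the largest one is attained only at $t-p$. Thus $S\setminus Q'=\{p\}$. Since $p$ is outside the affine hull of $Q'$, the distribution $\mu$ is extremal.

*Case 2: every $t_p$ lies in the relative interior of $Q$.*

Now some $q-1$ points of $S$ lie in no proper face, so $q-j\ge2$. The inductive hypothesis applies to $Q$ with parameters $(q-1,j,t-p)$, but by itself it gives only the weaker bound $M(q-1,j)$. We recover the loss by an exponential change of measure.

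Let $d$ be the dimension of the affine hull of $S$. By Carathéodory's theorem, $t/q=\mathbb EX_1$ is a convex combination of at most $d+1$ points of $S$. They lie in no proper face, so $d\ge j$.

Give the span of $S-t/q$ the inner product for which $X_1-t/q$ has identity covariance. Choose $p\in S$ maximizing $\varrho=\|p-t/q\|^2$. Then $\varrho\ge\mathbb E\|X_1-t/q\|^2=d\ge j$. The affine function

$$\xi(x)=\langle x-t/q,\ p-t/q\rangle/\varrho$$

satisfies $|\xi|\le1$ on $S$, $\mathbb E\xi(X_1)=0$ and $\mathbb E\xi(X_1)^2=1/\varrho\le1/j$.

Put $\beta=(q-1)/j$ and $\alpha=\log(1+1/\beta)$. Define $\tilde\mu(x)=\mu(x)\,\mathrm e^{-\alpha\xi(x)}/\kappa$, where

$$\kappa=\mathbb E\,\mathrm e^{-\alpha\xi(X_1)}\le1+\frac{\mathrm e^\alpha-1-\alpha}{j}.$$

The inequality follows from the power series of the exponential. If $x_1+\dots+x_{q-1}=t-p$, then $\sum_i\xi(x_i)=-1$. So (5) yields $\Phi_{q-1}(\tilde\mu,t-p)=\Phi\,\mathrm e^{\alpha}\kappa^{-(q-1)}$. By induction and (3),

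$$\log\frac{M(q-1,j)}{\Phi}\ \ge\ \alpha-\beta(\mathrm e^\alpha-1-\alpha)=(\beta+1)\alpha-1\ \ge\ \frac1{2\beta+1}=\frac j{2q-2+j}.$$

On the other hand, (2), (4) and $q-j\ge2$ give

$$\log\frac{M(q-1,j)}{M(q,j)}=\log\frac{c_{q-j}}{c_q}\le\frac1{2(q-j)-1}-\frac1{2q}=\frac{2j+1}{2q(2q-2j-1)}\le\frac{2j+1}{6q}.$$

Finally,

$$6qj-(2j+1)(2q-2+j)=2q(j-1)-(2j+1)(j-2).$$

This equals 3 for $j=1$, and it is positive for $j\ge2$ because $2q>2j+1$. Hence $\Phi<M(q,j)$ in this case. □

## 5. The disjunctive rank on the three problems

We return to the setting of Section 3 and write $M=M(q,j)$.

### 5.1. From free hypergraphs to points

We use two known results. The *$L$-blow-up* of a hypergraph is obtained by replacing each node by $L$ copies and each edge by its $L^q$ copies.

1. (Erdős [9]; see [14, Section 2].) Given a hypergraph $G$ on $h$ nodes, an integer $L$ and $\gamma>0$, every hypergraph on sufficiently many nodes $n$ that has at least $\gamma n^h$ copies of $G$ contains the $L$-blow-up of $G$.

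2. (Rödl and Schacht [18]; see [3, Theorem 1.2].) Let $\mathscr P$ be a property of $q$-uniform hypergraphs that is inherited by induced subhypergraphs. For every $\varepsilon>0$ there are $h$ and $\gamma>0$ such that the following holds. If $H$ has $n\ge h$ nodes and at least a fraction $1-\gamma$ of its $h$-sets induce hypergraphs with $\mathscr P$, then changing at most $\varepsilon\binom nq$ edges of $H$ gives a hypergraph with $\mathscr P$.

Observe that, in a hypergraph $G$, the conditions (1) are preserved by

$$(w,y)\ \mapsto\ (w+A\mathbf 1,\ y+\mathbf 1),\tag{7}$$

with $k$ replaced by $k+|G|$.

**Lemma 8.** *For every $\varepsilon>0$ and sufficiently large $n$, each free hypergraph $H$ on $n$ nodes can be made strongly free by deleting at most $\varepsilon\binom nq$ edges.*

**Proof.** If $G$ has a weighted obstruction $(w,y)$, then some blow-up of $G$ has an obstruction. Indeed, by (7) we may assume that $w_v\ge1$ for every non-isolated node $v$. Let $W$ consist of $w_v$ copies of each $v$, and divide each $y_e$ equally among the copies of $e$ inside $W$. The total weight is unchanged, and each copy of $v$ in $W$ receives weight $(Ay)_v/w_v$.

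Take $h$ and $\gamma$ from the second result above, with $\mathscr P$ the property of being strongly free. There are finitely many hypergraphs on $h$ nodes. By the first result, each one that is not strongly free has $o(n^h)$ copies in $H$. So for large $n$ there is a strongly free $H'$ differing from $H$ in at most $\varepsilon\binom nq$ edges. Then $H\cap H'$ is as required. □

**Lemma 9.** *Let $G\ne\emptyset$ be a strongly free hypergraph on $V$ without isolated nodes. There are points $p_v$, $v\in V$, of a real vector space, with convex hull $Q$, such that:*

1. *$\sum_{v\in e}p_v=0$ for every $e\in G$, and $0$ is in the relative interior of $Q$;*
2. *in the perfect matching problem, no $p_v$ is $0$;*
3. *in the other two problems, every set of at most $j$ of the points lies in a proper face of $Q$.*

**Proof.** No pair $(w,y)$ with $w$ integral and $w(V)=qk+r$ satisfies (1), whatever the signs of its entries. Otherwise, repeated use of (7) would produce a weighted obstruction.

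Let $p_v$ be the image of $\mathbf e_v$ in the quotient $\mathbb R^V/\{Ay:y\in\mathbb R^G\}$. The points of each edge add up to $0$. Adding these relations expresses $0$ as a combination of all the $p_v$ with positive coefficients. This proves the first assertion.

If $p_v=0$, then $r\mathbf e_v=Ay$ for some $y$. This is excluded in the perfect matching problem.

Suppose that $p_{v_1},\dots,p_{v_j}$, not necessarily distinct, lie in no proper face. Their average is then in the relative interior of $Q$, so it equals $\sum_v\lambda_vp_v$ for some $\lambda>0$ with $\lambda(V)=1$. With $u=\mathbf e_{v_1}+\dots+\mathbf e_{v_j}$, we get $u-j\lambda=Ay^0$ for some $y^0$. Summing coordinates shows that $y^0(G)=0$.

For small $\varepsilon>0$, the vector $y=y^0+\varepsilon\mathbf 1$ satisfies $Ay\le u$ and $y(G)>0$. In the matching problem, $(u,y)$ satisfies (1) with $k=0$. In the covering problem, $(-u,-y)$ satisfies (1) with $k=-1$. Both are excluded. □

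### 5.2. The exchange lemma

The next lemma allows us to pass from approximate to exact structure. Fix a partition $V=V_0\cup\dots\cup V_j$. A set $Z\subset V$ is *complete* in $H$ if $|Z\cap V_i|\ge6q^3$ for all $i$ and every standard subset of $Z$ belongs to $H$. For a matching $\mathscr M$ covering the node set $V(\mathscr M)$, put

$$\Delta(\mathscr M)=\tau(V(\mathscr M)\cap Z)-|\mathscr M|\,b.$$

**Lemma 10** (Exchange Lemma)**.** *Let $Z$ be complete in a free hypergraph $H$. Let $\mathscr M$ and $\mathscr M'$ be matchings of $H$, with at most $q$ edges each, that cover the same set $D$ of nodes outside $Z$. Then $\Delta(\mathscr M)=\Delta(\mathscr M')$.*

**Proof.** Both vectors have coordinate sum $-|D|$. Suppose that $d=\Delta(\mathscr M)-\Delta(\mathscr M')$ is not zero. As $\Sigma d=0$, it has a positive and a negative entry. We choose $\alpha\in(0,1)$, $\varepsilon\in(-1,1)$ and $u\in\mathbb Z^{j+1}$, and set $\sigma=\alpha d+\varepsilon b-u$, as follows.

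- *Matching.* Take $i$ with $d_i<0$ and $u=\mathbf 1-\mathbf e_i$, so that $\Sigma u=r$. If $\alpha$ is small and $\varepsilon>0$ is much smaller, then $\sigma\le0$.
- *Covering.* Take $i$ with $d_i>0$ and $u=\mathbf e_i-\mathbf 1$, so that $\Sigma u=r-q$. If $\alpha$ is small and $-\varepsilon>0$ is much smaller, then $\sigma\ge0$.
- *Perfect matching.* Here $j=1$ and $d_1\ne0$. Take $\varepsilon=r/q$, choose $\alpha$ so that $u_1=\alpha d_1+r/q$ is $0$ or $1$, and let $u_0=r-u_1$. Then $\Sigma u=r$ and $\sigma=0$.

In each case $|u_i|\le q$ and $|\sigma_i|\le|\Sigma\sigma|=|q\varepsilon-\Sigma u|<q$ for all $i$.

Let $k=5q^2$ and $\omega=kb+\Delta(\mathscr M')+u$. The entries of $\Delta(\mathscr M')$ lie in $[-q^2,q^2]$, so $2q^2+q\le\omega_i\le6q^3$. Choose $W_i\subset Z\cap V_i$ of size $\omega_i$, containing all the nodes of $Z\cap V_i$ covered by $\mathscr M$ or $\mathscr M'$. The set $W=D\cup W_0\cup\dots\cup W_j$ has $qk+\Sigma u$ nodes.

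In each $W_i$ select $q$ nodes covered by neither matching. Define $g\in\mathbb R^V$ to be $1+\sigma_i/q$ on the selected nodes of $W_i$, and equal to $\chi^W$ elsewhere. Let

$$y^0=\alpha\chi^{\mathscr M}+(1-\alpha)\chi^{\mathscr M'},\qquad z=g-Ay^0.$$

The vector $z$ vanishes outside $W_0\cup\dots\cup W_j$ and has entries in $[0,2]$. Moreover,

$$z(W_i)=\omega_i+\sigma_i-\big(y^0(H)\,b_i+\Delta(\mathscr M')_i+\alpha d_i\big)=\lambda b_i,$$

where $\lambda=k+\varepsilon-y^0(H)\ge2$.

Thus $z/\lambda$ has entries in $[0,1]$ and sum $b_i$ on each $W_i$. Such a vector is a convex combination of characteristic vectors of standard subsets of $W_0\cup\dots\cup W_j$. Since $Z$ is complete, $z=Ay^1$ for some non-negative $y^1\in\mathbb R^H$ with $y^1(H)=\lambda$.

The vector $y=y^0+y^1$ satisfies $Ay=g$ and $y(H)=k+\varepsilon$. In the first two problems $|W|=qk+r$, and in the covering problem $|W|=q(k-1)+r$. By the signs of $\sigma$ and $\varepsilon$, the pair $(\chi^W,y)$ is an obstruction, a contradiction. □

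### 5.3. Hypergraphs of large minimum degree

**Lemma 11.** *There are $\varepsilon>0$ and $n_1$ such that every free hypergraph on $n\ge n_1$ nodes with minimum degree at least $(M-\varepsilon)\binom{n-1}{q-1}$ is contained in some $T(V_0,\dots,V_j)$.*

**Proof.** Otherwise there is a sequence of free hypergraphs $H_n$, with $n\to\infty$ and minimum degree at least $(M-o(1))\binom{n-1}{q-1}$, none of which is contained in such a hypergraph. In particular $|H_n|\ge(M-o(1))\binom nq$.

*Step 1: approximate structure.* By Lemma 8, $H_n$ contains a strongly free $G_n$ with $|H_n\setminus G_n|=o(n^q)$. Assign points $p_v$ to its non-isolated nodes by Lemma 9. Call a node *good* if its degree in $G_n$ is at least $\frac M2\binom{n-1}{q-1}$. All but $o(n)$ nodes are good.

If the links of $u$ and $v$ in $G_n$ share a set, then $p_u=p_v$. So for large $n$ the good nodes have at most $3/M$ distinct points, which we number in any order. Pass to a subsequence along which:

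- the number of these points is constant;
- the set of $q$-tuples of indices whose points add up to $0$ is constant;
- the fraction of nodes that are good and have the $i$th point tends to a limit $\mu_i$.

Regard $\mu=(\mu_i)$ as a distribution on the points of one fixed member of the subsequence. Counting edges gives

$$|H_n|\le(\Phi_q(\mu,0)+o(1))\binom nq,$$

and therefore $\Phi_q(\mu,0)\ge M$. By Lemma 9, we may apply Lemma 6 in the perfect matching problem and Theorem 7 in the other two. We conclude that $\mu$ is extremal for $(q,j,0)$.

Let $V_0,\dots,V_j$ be the sets of good nodes corresponding to the support of $\mu$, with the remaining $o(n)$ nodes added to $V_0$. Then $|V_i|=(b_i/q+o(1))n$, and $T=T(V_0,\dots,V_j)$ has $(M+o(1))\binom nq$ edges. By affine independence, the only zero-sum $q$-tuples on the support of $\mu$ have multiplicities $b$. Hence $|H_n\setminus T|=o(n^q)$. Comparing sizes, we also get

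$$|T\setminus H_n|=o(n^q).\tag{8}$$

*Step 2: complete sets.* The number of $(q-1)$-sets of type $\tau$ is $(\pi_\tau+o(1))\binom{n-1}{q-1}$, where

$$\pi_\tau=\frac{(q-1)!}{q^{q-1}}\prod_i\frac{b_i^{\tau_i}}{\tau_i!}.$$

By (∗), $\pi_\tau=M$ if $\tau$ is one of the vectors $b-\mathbf e_i$, and $\pi_\tau<M$ otherwise. Let $\nu$ be the number of types of $(q-1)$-sets. Fix $\eta>0$ such that $\nu\eta<M$, and $\pi_\tau+\nu\eta<M$ whenever $\pi_\tau<M$.

Call $\tau$ *rich* for $v$ if the link of $v$ in $H_n$ has at least $\eta\binom{n-1}{q-1}$ sets of type $\tau$. For large $n$, every node has a rich type.

We claim the following for large $n$. Let $D$ be a set of at most $q$ nodes, and take at most $q$ pairs $(v,\tau)$ with $\tau$ rich for $v$. Then we can choose for each pair a set of type $\tau$ in the link of $v$, so that the chosen sets are pairwise disjoint and lie in a complete set $Z$ disjoint from $D$.

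To see this, choose each set uniformly at random and list its nodes in random order. Then append $6q^3$ uniformly random nodes of each $V_i$, all choices being independent. We obtain a sequence of bounded length $h$, and each outcome has probability $O(n^{-h})$, with a constant depending only on $q$ and $\eta$. By (8), only $o(n^h)$ sequences repeat a node, meet $D$, or contain a member of $T\setminus H_n$. The nodes of any other outcome form the required set $Z$.

*Step 3: exact structure.* Suppose that $\tau$ and $\tau'$ are rich for $v$. Use the claim with $D=\{v\}$ to find link sets $R$ and $R'$ of these types. Lemma 10, applied to $\{R\cup\{v\}\}$ and $\{R'\cup\{v\}\}$, gives $\tau=\tau'$.

Thus $v$ has exactly one rich type $\tau$, and its degree is at most $(\pi_\tau+\nu\eta+o(1))\binom{n-1}{q-1}$. By the choice of $\eta$, we must have $\tau=b-\mathbf e_{i(v)}$ for some index $i(v)$.

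Now let $e$ be any edge of $H_n$. Use the claim with $D=e$ to find, for each $v\in e$, a set $R_v$ of type $b-\mathbf e_{i(v)}$ in the link of $v$. The matchings $\mathscr M=\{e\}$ and $\mathscr M'=\{R_v\cup\{v\}:v\in e\}$ have

$$\Delta(\mathscr M)=-b,\qquad\Delta(\mathscr M')=-\sum_{v\in e}\mathbf e_{i(v)}.$$

By Lemma 10 these vectors are equal. So every edge of $H_n$ is standard for the partition of the nodes according to $i(v)$, contrary to our assumption. □

**Proof of Theorem 4.** Take an optimal partition of $n-1$ nodes, and add a new node to the class of a node of maximum degree. This shows that

$$m_j(n)-m_j(n-1)\ge\frac{q\,m_j(n-1)}{n-1}=(M+o(1))\binom{n-1}{q-1}.$$

With $\varepsilon$ and $n_1$ as in Lemma 11, we may enlarge $n_1$ so that the left-hand side exceeds $(M-\varepsilon)\binom{n-1}{q-1}$ for all $n\ge n_1$.

Let $H$ be free, with $n>n_1+\binom{n_1}q$ nodes and at least $m_j(n)$ edges. While the current hypergraph has $n'>n_1$ nodes and a node of degree less than $(M-\varepsilon)\binom{n'-1}{q-1}$, delete that node. Each deletion increases the excess of the number of edges over $m_j(n')$ by at least 1.

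We cannot reach $n_1$ nodes, since the excess would then be greater than $\binom{n_1}q$. So the process stops at a hypergraph to which Lemma 11 applies, and whose excess is therefore at most 0. It follows that no node was deleted, and that $H$ is a hypergraph $T(V_0,\dots,V_j)$ with $m_j(n)$ edges. □

This completes the proof of Theorem 1. The argument gives no useful value of $n_0$, but some restriction on $n$ is necessary. For $q=3$ and $n=5$, the seven triples with at most one node in $\{1,2\}$ form a free hypergraph for the perfect matching problem, while $m_1(5)=6$.

## 6. The disjunctive index on the three problems

If $q$ does not divide $n$, every point of $\mathscr K_=$ violates the $V$-inequality. For large $n$, the index of $\mathscr K_=$ is therefore given by Theorem 1. The other two indices follow from classical results on set systems.

**Theorem 12.** *If $n>q\ge3$, the disjunctive index of $\mathscr K_\le$ is $\binom{n-1}q$.*

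**Proof.** Let $F$ consist of the edges avoiding a fixed node. Once $x$ is given 0–1 values on $F$, the remaining feasible set is empty or a simplex with 0–1 vertices. This gives the upper bound.

For the lower bound we repeat the argument bounding the size of uniform Helly families (see Bollobás and Duchet [7]). Suppose that $P_F(\mathscr K_\le)=\operatorname{conv}(\mathscr K_\le^0)$. Let $H=E\setminus F$ and $e\in H$.

If every $(q-1)$-subset of $e$ lay in another edge of $H$, we would have $q+1$ pairwise intersecting edges of $H$ with no common node. Giving each of them the value $1/q$ would define a point of $P_F(\mathscr K_\le)$ that is not a convex combination of matchings. So each $e\in H$ has a $(q-1)$-subset $R_e$ contained in no other edge of $H$.

Thus $R_e\cap(V\setminus f)=\emptyset$ if and only if $e=f$, for $e,f\in H$. By Bollobás' inequality [5], there are at most $\binom{a+a'}a$ pairs of an $a$-set and an $a'$-set with this intersection pattern. Hence $|H|\le\binom{n-1}{q-1}$. □

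Three sets are *disjointly representable* if each has an element belonging to neither of the other two. Frankl and Pach [11] proved that a family of $h$-sets with no three disjointly representable members has at most $\lfloor(h+2)^2/4\rfloor$ members.

**Theorem 13.** *If $q\ge2$ and $n\ge q+3$, the disjunctive index of $\mathscr K_\ge$ is $\binom nq-\lfloor(n-q+2)^2/4\rfloor$.*

**Proof.** Fix a set $R$ of $q-2$ nodes, and split $V\setminus R$ as evenly as possible into $B$ and $B'$. Let $H$ consist of the edges $R\cup\{u,v\}$ with $u\in B$ and $v\in B'$. The rows of its incidence matrix form the union of two laminar families, so the matrix is totally unimodular. Hence $F=E\setminus H$ gives the upper bound.

Conversely, suppose that $P_F(\mathscr K_\ge)=\operatorname{conv}(\mathscr K_\ge^0)$, and let $H=E\setminus F$. Assume that the complements of $e_1,e_2,e_3\in H$ are disjointly representable. Then there is $W=\{v_1,v_2,v_3\}$ with $e_i\cap W=W\setminus\{v_i\}$ for each $i$.

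Give the value $1/2$ to each $e_i$, the value 1 to every edge disjoint from $W$, and 0 to the other edges. As $n\ge q+3$, this defines a point of $P_F(\mathscr K_\ge)$. Every covering contained in its support uses at least two of the $e_i$, so the point is not a convex combination of coverings. This contradiction shows that the theorem of Frankl and Pach applies to the complements of the edges of $H$, with $h=n-q$. □

## 7. The rank of the $U$-inequalities

For graphs, the disjunctive rank of a $U$-inequality depends only on $|U|$ [1, Lemma 20]. This remains true for the matching problem for every $q$. Indeed, points of $\mathscr K_\le$ restrict to points of the relaxation on $U$, and the latter extend to $\mathscr K_\le$ by zeros. So for large $|U|$ the rank is given by Theorem 1, with $|U|$ in place of $n$.

For the covering problem, the rank of a fixed $U$-inequality can be made arbitrarily large by adding nodes outside $U$.

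**Proposition 14.** *Let $|U|=qk+r$ with $k\ge1$ and $1\le r\le q-3$, and let $n\ge|U|+q$. In the covering problem, the disjunctive rank of the $U$-inequality is at least $n-|U|$.*

**Proof.** If $|F|<n-|U|$, there is a node $v\notin U$ such that no edge $e$ with $e\setminus U=\{v\}$ belongs to $F$. Choose $W\subset U$ with $q+r$ nodes. Give the value $1/\binom{q+r-1}{q-2}$ to each edge $R\cup\{v\}$ with $R\subset W$ and $|R|=q-1$. Give the value 1 to $k-1$ edges partitioning $U\setminus W$ and to all the edges disjoint from $U$, and 0 to the rest.

The resulting point $x$ belongs to $\mathscr K_\ge$ and is integral on $F$. Since $r\le q-3$,

$$x(E(U)\cup\delta(U))=k-1+\frac{q+r}{q-1}<k+1.\qquad\square$$
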